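# Which Scales Make Feature Selection Fixed-Parameter Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganter and Kuznetsov suggested that feature selection becomes easier for scaled many-valued contexts, and asked for an efficient treatment of strong feature sets. We determine for which scales small feature sets can be found efficiently, in the sense of parameterized complexity. Let the data be scaled with at most $d$ scales from an arbitrary class closed under subcontexts, where $d\ge3$ is fixed. Unless FPT = W[1], finding a feature set of size at most $k$ is fixed-parameter tractable in $k$ if and only if the class contains none of five explicit series of scales. For strong feature sets the same holds with a list of four series. We also classify both problems for the parameter $k+d$. Our main algorithm finds small transversals in a class of set systems that properly extends the semi-ladder-free ones.

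## 1 Introduction

A clinic records a few measurements for each patient. They give rise to thousands of yes/no questions, such as whether a value exceeds some threshold or belongs to some category. The clinic wants a short list of such questions that suffices to justify every positive diagnosis in its files. Trying all lists is too slow. Whether one can do much better depends on the kinds of question that are admitted, that is, on the *scales*.

We use the language of Formal Concept Analysis [10]. Let $(G,M,I)$ be a finite formal context, $G_+\subseteq G$ a set of positive examples, and $G_-=G\setminus G_+$. We write $g'$ for the set of attributes of $g$. Likewise $H'$ is the set of attributes common to all objects in $H$, and $P'$ is the set of objects having all attributes in $P$. The following notion comes from Ganter and Kuznetsov [9].

**Definition 1.** *A set $F\subseteq M$ is a **feature set with support $\sigma$** if*
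$$G_+=\bigcup\{P'\mid P\subseteq F,\ P'\subseteq G_+,\ |P'|\ge\sigma\}.$$
*For $\sigma=1$ we speak of a **feature set**, and for $\sigma=2$ of a **strong feature set**.*

Finding a smallest feature set is NP-hard. It is argued in [9] that the task is often easier for scaled contexts, because part of the difficulty can be projected to the individual scales, and a heuristic is based on this. An efficient treatment of strong feature sets, which are meant to prevent overfitting, is left as a problem. We settle both matters for the exact search for a set of size at most $k$, for every class of scales closed under subcontexts and every number $d\ge3$ of scales.

A problem is *fixed-parameter tractable* in $k$ if it can be solved in time $f(k)$ times a polynomial whose degree does not depend on $k$. A W[1]-hard problem is not of this kind unless FPT = W[1] [5]. Unrestricted feature selection is even W[2]-hard [2]. On the other hand, Kratsch et al. [13] proved that optimal discretization of two numerical attributes is fixed-parameter tractable. If the pairs to be separated may be prescribed freely, one obtains rectangle stabbing, which is W[1]-hard [4] and has a known approximation threshold [7].

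The closest general results concern transversals and dominating sets. Fabiański et al. [8] and Guillemot [12] proved tractability for *semi-ladder-free* set systems, which include the biclique-free ones [14]. In our language these are the systems without large ordinal and without large contranominal subcontexts. Domination is classified in [6] according to which of the nominal, contranominal and ordinal patterns are bounded. Our Theorem 3 admits arbitrarily large contranominal subcontexts, and this is needed to reach the boundary of tractability.

## 2 Scales and the Classification

A context **contains** another one if it has a subcontext isomorphic to it. A class $\mathcal S$ of finite contexts, called scales, is **hereditary** if it is closed under containment.

The context $(G,M,I)$ is **scaled with** $\mathbb S_1,\dots,\mathbb S_d$, where $\mathbb S_s=(G_s,M_s,I_s)$, if $M$ is the disjoint union of the $M_s$ and each $g'\cap M_s$ is the intent of some value in $G_s$. An object can then be written as a $d$-tuple of values. Different objects may have the same tuple. For fixed $\mathcal S$ and $\sigma$ we study the following problem.

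INSTANCE: *A context $(G,M,I)$ scaled with $d$ scales from $\mathcal S$, together with the partition of $M$, a set $G_+\subseteq G$, and a number $k$.*

QUESTION: *Is there a feature set with support $\sigma$ of size at most $k$?*

Put $\ell=|G|+|M|$ and $[n]=\{1,\dots,n\}$. The complement $\mathbb S^c$ of a scale arises by exchanging crosses and blanks. We need these scales:

- the **ordinal** scale $\mathbb O_n=([n],[n],\ge)$;
- the **nominal** scale $\mathbb N_n=([n],[n],=)$ and the **contranominal** scale $\mathbb N_n^c$;
- the **wildcard** scale $\mathbb W_n$, which is $\mathbb N_n$ with one more value $*$ that has all attributes;
- the disjoint union $\mathbb A_n$ of $n$ copies of $\mathbb N_n^c$;
- the disjoint union $\mathbb B_n$ of $n$ copies of $\mathbb W_n$.

In a disjoint union there are no crosses between different copies. We say that $\mathcal S$ **contains the series** $\mathbb O$ if $\mathbb O_n\in\mathcal S$ for all $n$, and similarly for the other series. A hereditary class that does not contain a series omits all its members from some index on.

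In the next two theorems the constant $c$ and the constants in the $O$-notation depend only on $\mathcal S$ and $\sigma$.

**Theorem 1.** *Let $\mathcal S$ be hereditary and $\sigma=1$.*

*(a) If $\mathcal S$ contains none of $\mathbb O,\mathbb W,\mathbb W^c$, the problem can be solved in time $(cd)^k\ell^{O(1)}$.*

*(b) If $\mathcal S$ contains $\mathbb W$ or $\mathbb W^c$, but none of $\mathbb O,\mathbb A,\mathbb A^c,\mathbb B,\mathbb B^c$, it can be solved in time $2^{O(k^3)}\ell^{O(d)}$. It is W[1]-hard for the parameter $k+d$. Under the Exponential Time Hypothesis it cannot be solved in time $f(k,d)\,\ell^{o(d)}$ for any computable $f$.*

*(c) If $\mathcal S$ contains one of $\mathbb O,\mathbb A,\mathbb A^c,\mathbb B,\mathbb B^c$, it is W[1]-hard for the parameter $k$, for each fixed $d\ge3$.*

**Theorem 2.** *Let $\mathcal S$ be hereditary and let $\sigma\ge2$ be fixed.*

*(a) If $\mathcal S$ contains none of $\mathbb O,\mathbb W,\mathbb W^c$, the problem can be solved in time $(2^kcd)^k\ell^{O(1)}$.*

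*(b) If $\mathcal S$ contains $\mathbb W^c$, but none of $\mathbb O,\mathbb W,\mathbb A,\mathbb B^c$, it can be solved in time $2^{O(k^2)}\ell^{O(d)}$. The lower bounds of Theorem 1(b) hold.*

*(c) If $\mathcal S$ contains one of $\mathbb O,\mathbb W,\mathbb A,\mathbb B^c$, it is W[1]-hard for the parameter $k$, for each fixed $d\ge3$.*

In each theorem the three cases exhaust all hereditary classes. The algorithms produce a solution when there is one.

**Example.** The table shows where some familiar scales, together with their subcontexts, belong.

| scales | feature sets | strong feature sets |
|---|---|---|
| nominal, contranominal, boundedly many tags per value | (a) | (a) |
| contranominal, with a value "unknown" having no attribute | (b) | (b) |
| nominal, with a value "any" having every attribute | (b) | (c) |
| nominal in groups, with a value "any in this group" for each group | (c) | (c) |
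| ordinal, interordinal | (c) | (c) |

We shall use the following reformulation.

**Proposition 1.** *$F$ is a feature set with support $\sigma$ iff every $g\in G_+$ lies in a $\sigma$-element set $H\subseteq G_+$ such that $F$ meets $H'\setminus u'$ for all $u\in G_-$. In particular, the feature sets are the transversals of*
$$\{g'\setminus u'\mid g\in G_+,\ u\in G_-\}.$$

*Proof.* Given $P$ as in Definition 1 with $g\in P'$, choose $H\subseteq P'$ containing $g$. Given $H$, take $P=F\cap H'$. ∎

We say that $F$ **covers** $g$ if such a set $H$ exists for $g$. An attribute in $g'\setminus u'$ **separates** $g$ from $u$.

## 3 Unavoidable Subcontexts

The first tool is a theorem of Ding, Oporowski, Oxley and Vertigan [3].

**Proposition 2.** *For every $n$ there is a number $r(n)$ such that each context with at least $r(n)$ distinct rows, or at least $r(n)$ distinct columns, contains $\mathbb N_n$, $\mathbb N_n^c$ or $\mathbb O_n$.*

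The second is a standard application of Ramsey's theorem. We begin with an observation.

(∗) Suppose that objects $g_1,\dots,g_{2t}$ and attributes $m_1,\dots,m_{2t}$ satisfy $g_aIm_b\iff a<b$ for all $a\ne b$. Then the objects with odd and the attributes with even subscripts form a copy of $\mathbb O_t$.

Now consider objects $g_{ia}$ and attributes $m_{ia}$ with $i,a\in[n]$. The index pairs with the same $i$ form a *block*. The family $(g_{ia})$ has **type** $(\alpha_0,\alpha_1,\alpha_2)\in\{0,1\}^3$ if the truth value of $g_{ia}Im_{jb}$ is

- $\alpha_0$ whenever $(i,a)=(j,b)$,
- $\alpha_1$ whenever $i=j$ and $a\ne b$,
- $\alpha_2$ whenever $i\ne j$.

Let $n\ge2$. After deleting repeated rows, one or two such families over the same attributes give the following scales.

| types | $(0,1,0)$ | $(1,0,1)$ | $(1,1,0)$ and $(1,0,0)$ | $(0,0,1)$ and $(0,1,1)$ |
|---|---|---|---|---|
| scale | $\mathbb A_n$ | $\mathbb A_n^c$ | $\mathbb B_n$ | $\mathbb B_n^c$ |

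**Proposition 3.** *For every $t\ge2$ there is a number $R=R(t)\ge2t$ with the following property. In a context not containing $\mathbb O_t$, let objects $g_{ia},h_{ia}$ and attributes $m_{ia}$ be given for $i,a\in[R]$, repetitions allowed. Then one can select $2t$ blocks, and $2t$ indices in each of them, so that after renumbering both $(g_{ia})$ and $(h_{ia})$ have a type.*

*Proof.* Order the indices lexicographically. Colour each pair $p<q$ of indices by the eight incidences between $g_p,h_p,g_q,h_q$ and $m_p,m_q$. Let $n_1$ be so large that every $2^8$-colouring of the pairs of an $n_1$-element set has a monochromatic subset of size $2t$.

For $R$ large enough we can proceed as follows. Shrink each block to a large monochromatic set by Ramsey's theorem, and keep $n_1$ blocks of equal colour. Apply the bipartite Ramsey theorem to each two of these blocks in turn, so that all pairs between them have one colour and each block retains $2t$ indices. Finally select $2t$ blocks such that the colour between any two of them is the same.

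There is now one colour inside blocks and one between blocks. Each of them occurs on all pairs of some set of $2t$ indices. By (∗), applied to this set in increasing or decreasing order, $g_pIm_q$ and $g_qIm_p$ have the same truth value. The colour inside blocks also makes the truth value of $g_pIm_p$ constant. So $(g_{ia})$ has a type, and the same argument applies to $(h_{ia})$. ∎

The **difference context** $\Delta(\mathbb S)$ of a scale $\mathbb S$ has the same attributes as $\mathbb S$. Its objects are the pairs $(g,h)$ of values of $\mathbb S$, and the intent of $(g,h)$ is $g'\setminus h'$.

**Proposition 4.** *Let $t\ge 2$ and $T=R(t)^2$. If $\mathbb S$ contains none of $\mathbb O_t,\mathbb A_t,\mathbb A_t^c,\mathbb B_t,\mathbb B_t^c$, then $\Delta(\mathbb S)$ contains neither $\mathbb O_T$ nor $\mathbb A_T$.*

*Proof.* Suppose that pairs $(g_p,h_p)$ and attributes $m_p$, indexed by $p\in[R]^2$, form a copy of $\mathbb O_T$ or of $\mathbb A_R$. Apply Proposition 3 in $\mathbb S$. Let $\alpha$ be the type of $(g_p)$ and $\beta$ that of $(h_p)$. On the selected indices the relation $m_q\in g_p'\setminus h_p'$ is symmetric in $p$ and $q$. This excludes $\mathbb O_T$.

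In the case of $\mathbb A_R$ we have $\alpha_1=1$, $\beta_1=0$, $\alpha_0\le\beta_0$ and $\alpha_2\le\beta_2$. There are four possibilities for $\beta$.

- If $\beta=(0,0,0)$, then $\alpha=(0,1,0)$.
- If $\beta=(1,0,0)$, then $\alpha$ is $(0,1,0)$ or $(1,1,0)$.
- If $\beta=(0,0,1)$, then $\alpha$ is $(0,1,0)$ or $(0,1,1)$.
- Otherwise $\beta=(1,0,1)$.

Each time the table yields a forbidden subcontext of $\mathbb S$. ∎

## 4 Hard Scales

All our reductions start from the clique problem.

INSTANCE: *A simple graph $\Gamma$ on $[n]$ with at least one edge, and a number $q$ with $2\le q\le n$.*

QUESTION: *Does $\Gamma$ have a clique of size $q$?*

It is W[1]-hard for the parameter $q$ [5]. Under the Exponential Time Hypothesis it cannot be solved in time $f(q)n^{o(q)}$ [1]. Our reductions take polynomial time.

Three remarks save work. First, complementing all scales and exchanging $G_+$ with $G_-$ leaves the family of differences in Proposition 1 unchanged. For $\sigma=1$ a series is therefore as hard as its complement. Second, replacing every positive example by $\sigma$ copies reduces the problem with support $1$ to that with support $\sigma$. Third, $d$ can be increased by adding scales on which all objects have the same value.

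**Proposition 5.** *If $\mathcal S$ contains $\mathbb W$ or $\mathbb W^c$, the lower bounds of Theorem 1(b) hold.*

*Proof.* Use $q$ copies of $\mathbb W_n$, extended by a value $0$ without attributes. This scale is contained in $\mathbb W_{n+1}$. The only positive example is $(*,\dots,*)$. The negative examples have $*$ in all positions except

- $0$ in one position $i$, or
- $a$ in position $i$ and $b$ in position $j$, where $i<j$ and $ab$ is not an edge (this includes $a=b$).

By the first kind, a feature set of size at most $q$ has exactly one attribute $x_i$ from each scale. It separates the positive example from one of the second kind iff $(x_i,x_j)\ne(a,b)$. So these feature sets correspond to the cliques of size $q$, and $k=d=q$. ∎

Call a pair $((i,a),(j,b))$ of elements of $[q]\times[n]$ **allowed** if $i=j$ and $a=b$, or if $i\ne j$ and $ab$ is an edge. Then $\Gamma$ has a clique of size $q$ iff there are $x,y\in[n]^q$ such that
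$$((i,x_i),(j,y_j))\text{ is allowed for all }i,j\in[q].\tag{1}$$
Write $P_i=\{i\}\times[n]$.

**Proposition 6.** *If $\mathcal S$ contains one of $\mathbb A,\mathbb A^c,\mathbb B,\mathbb B^c$, finding a feature set of size at most $k$ is W[1]-hard already for $d=2$.*

*Proof.* We name values by their intents.

For $\mathbb A$, both scales have the attributes $[q]\times[n]$ and the values $\emptyset$, $P_i$ and $P_i\setminus\{(i,a)\}$. This scale is contained in $\mathbb A_{n+1}$. The only negative example is $(\emptyset,\emptyset)$. The positive examples are all $(P_i,\emptyset)$, all $(\emptyset,P_i)$, and
$$(P_i\setminus\{(i,a)\},\ P_j\setminus\{(j,b)\})$$
for each pair $((i,a),(j,b))$ that is not allowed. A feature set of size at most $2q$ has exactly one attribute in each $P_i$ of each scale. The remaining conditions are precisely (1).

For $\mathbb B$, both scales have the attributes $P_0\cup\dots\cup P_q$. Their values are $\emptyset$, the sets $P_i$, and all singletons. This scale is contained in $\mathbb B_{n+1}$. The positive examples are all $(P_i,P_j)$ with $0\le i,j\le q$. The negative ones are $(\emptyset,P_0)$, $(P_0,\emptyset)$, and $(\{(i,a)\},\{(j,b)\})$ for each pair with $i,j\ge1$ that is not allowed.

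Comparing $(P_i,P_0)$ with $(\emptyset,P_0)$ shows that a feature set meets each $P_i$ of the first scale. The same holds for the second scale. With $k=2q+2$ it has exactly one attribute in each of these sets. Such a choice fails to separate a positive from a negative example exactly when it contains a pair that is not allowed. So we again obtain (1). ∎

The ordinal case takes more work, because every positive example must be separated from every negative one, including those of unrelated gadgets. As in [13], we regard thresholds as variables of a constraint system. We keep the constraints apart by placing them on an antichain.

**Proposition 7.** *Finding a feature set of size at most $k$ is W[1]-hard for three ordinal scales.*

*Proof.* We first express the clique problem by inequalities. Each variable has a finite domain of integers and a *sort* $1$, $2$ or $3$.

The *main* variables are $x_i$ for $i\in[q]$, of sort 3 and with domain $[n]$, and $y_{ij}$ for $i<j$, of sort 1 and with domain
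$$\{-(na+b)\mid a,b\in[n]\text{ adjacent}\}.$$
Since $(a,b)\mapsto na+b$ is injective on $[n]^2$, a clique of size $q$ exists iff the equations $nx_i+x_j+y_{ij}=0$ have a common solution.

Split each equation into two inequalities and number these $r=1,\dots,\rho$, where $\rho=q(q-1)$. For the $r$-th one introduce variables $u_r,v_r,w_r$ of sorts $1,2,3$. Their domains are the negatives of the domains of $x_i,x_j,y_{ij}$, respectively. Replace $nx_i+x_j+y_{ij}\le0$ by
$$u_r+x_i\le0,\qquad v_r+x_j\le0,\qquad w_r+y_{ij}\le0,\qquad nu_r+v_r+w_r\ge0.\tag{2}$$
For the opposite inequality reverse all four signs of comparison. This preserves solvability. We now have $4\rho$ *constraints*. Each has positive coefficients and variables of distinct sorts. Every variable occurs in some constraint of the form "$\ge0$".

Give $u_r,v_r,w_r$ the *positions* $r,r,-2r$. Give the main variables the positions $2\rho+1,2\rho+2,\dots$. Variables of equal sort then have distinct positions. To each constraint assign the triple of positions of its variables, ordered by sort, filling a missing entry so that the sum is $0$. For the four constraints in (2) the triples have the sign patterns
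$$(+,-,+),\quad(-,+,+),\quad(+,-,-),\quad(+,+,-),$$
and within each pattern the triple determines $r$. So different constraints receive different triples. Choose $L\ge4\rho$ with $L=O(q^2)$ such that all these triples lie in $[-L,L]^3$.

*The scales.* For each sort $s$ and each integer $\pi\in[-L-1,L]$ form a *segment*. It is the chain $\{-\infty\}\cup D$ if a variable of sort $s$ with domain $D$ has position $\pi$, and it is $\{-\infty\}$ otherwise. Concatenate the segments of sort $s$ in increasing order of $\pi$. The $s$-th scale is the ordinal scale on this chain, with an attribute "$\ge z$" for each element $z$. The attributes belonging to $-\infty$ in the segments $-L,\dots,L$ are called *borders*. The attributes belonging to the elements of a domain are the *thresholds* of that variable.

*The examples.* A triple of positions determines a *cell*, the product of its three segments. The *level* of the cell is the sum of the positions. Each cell has a bottom and a top element.

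1. The top of every cell of level $-1$ is negative.
2. The bottom of every cell of level $0$ in $[-L,L]^3$ that belongs to no constraint is positive.
3. In the cell of a constraint "$\ge0$", the top is positive. Each point of the cell that violates the constraint gives a negative example. Here a value $-\infty$ for a variable of the constraint counts as a violation.
4. In the cell of a constraint "$\le0$", the bottom is negative. Each violating assignment of domain values gives a positive example. Its coordinates are the predecessors of the assigned values in their segments, with $-\infty$ in an unused coordinate.

Let $k$ be the number of borders plus the number of variables, so that $k=O(q^2)$.

Every border lies in every feature set. To see this, fix its sort $s$ and position $\pi$. At least $L+1>4\rho$ cells of level $0$ in $[-L,L]^3$ have $s$-th position $\pi$, so one of them belongs to no constraint. Lowering its $s$-th position by one gives a cell of level $-1$. Only our border separates the bottom of the first cell from the top of the second.

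Every feature set also contains a threshold of each variable. Take a constraint "$\ge0$" in which the variable occurs, and lower the corresponding coordinate of the top to $-\infty$. This gives a negative example, from which only thresholds of that variable separate the top.

A feature set of size at most $k$ thus consists of all borders and exactly one threshold for each variable. Such a set corresponds to an assignment $\xi$. We show that it is a feature set iff $\xi$ satisfies all constraints.

If a positive and a negative example lie in different cells, the first cell has level $0$ and the second has level at most $0$. The first therefore has the larger position in some sort, and a border separates the examples.

Consider the cell of a constraint "$\ge0$". If $\xi$ satisfies it, every violating point is below $\xi$ in some variable, and that threshold separates the top from the point. If $\xi$ violates it, take the point given by $\xi$, with the top value in an unused coordinate. This is a negative example from which the top is not separated.

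Finally consider the cell of a constraint "$\le0$". The positive example made from a violating assignment $z$ is separated from the bottom iff $z$ exceeds $\xi$ in some variable. This holds for all violating $z$ if $\xi$ satisfies the constraint. Otherwise it fails for $z=\xi$. ∎

Propositions 5, 6 and 7 prove all lower bounds in Theorem 1.

The bound $d\ge3$ in Theorem 1(c) cannot be lowered unless FPT = W[1], because the problem is polynomial for two ordinal scales. There each set $P$ in Definition 1 may be taken to have at most one threshold per scale. Two such sets sharing a threshold have nested extents, so one can be dropped. Hence it suffices to minimise $\sum|P|$ over families whose extents avoid $G_-$ and cover the coordinatewise minimal positive examples. Each extent meets this antichain in an interval, so we have a weighted interval covering problem.

## 5 Projecting to the Scales

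Our main algorithm works for arbitrary set systems. Its hypothesis concerns each part of the ground set separately. Nothing is assumed about how the parts are combined.

**Theorem 3.** *Fix $t\ge2$. Let $\mathcal E$ be a family of subsets of $V=V_1\,\dot\cup\cdots\dot\cup\,V_d$ such that none of the contexts $(\mathcal E,V_s,\ni)$ contains $\mathbb O_t$ or $\mathbb A_t$. Given the partition, one can find a transversal of size at most $k$, or decide that there is none, in time*
$$2^{O(k^3)}\,(|V|+|\mathcal E|)^{O(d)}.$$

We alternate between candidate solutions and sets that they miss, as in the progressive exploration of [8]. On a large contranominal subcontext such a search may take arbitrarily many rounds. When that happens we try all possibilities for one element of the transversal. The point of the proof is that this expensive step occurs only a bounded number of times in each part, however large $k$ is.

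*Proof.* We may assume that $k\ge1$ and that all parts are nonempty. Let $R=R(t)$. For each *slot* $j\in[k]$ we keep a set $D_j$ and a counter, initially $0$. Begin by branching over the $d^k$ ways of setting each $D_j$ equal to one of the parts. Then repeat the following round.

1. Pick a candidate $v_j\in D_j$ for every $j$. If the candidates form a transversal, output it. Otherwise choose $e\in\mathcal E$ containing none of them.
2. Branch over all nonempty $J\subseteq[k]$. Replace $D_j$ by $D_j\cap e$ for $j\in J$, and by $D_j\setminus e$ for $j\notin J$. Abandon the branch if some $D_j$ is empty. Increase the counters of the slots in $J$ by one.
3. If some counter has reached $R$, choose one such slot $j$. Branch over all $x\in D_j$ and *fix* the slot by setting $D_j=\{x\}$. Then reset all counters to $0$.

The only element of a fixed slot is its candidate in every later round. Putting that slot into $J$ again would therefore end the branch. So a branch has at most $k$ fixings, and at most $(k+1)kR$ rounds.

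If $\{z_1,\dots,z_k\}$ is a transversal, repetitions allowed, then some branch maintains $z_j\in D_j$ for all $j$. It takes $J=\{j\mid z_j\in e\}$ in step 2 and $x=z_j$ in step 3. This branch is never abandoned, so it outputs a transversal.

We claim that on any branch fewer than $R$ slots belonging to the same part $V_s$ are fixed. Suppose there are $R$ such fixings, to elements $x_1,\dots,x_R\in V_s$ in this order. Between the $i$-th of them and the preceding reset (or the start), the slot concerned belonged to $J$ in exactly $R$ rounds. Let $e_{i1},\dots,e_{iR}$ be the sets chosen in these rounds, and let $m_{i1},\dots,m_{iR}$ be the candidates of this slot in them. Then
$$m_{ia}\notin e_{ia},\qquad m_{ib}\in e_{ia}\quad\text{for }a<b.$$
Apply Proposition 3 in $(\mathcal E,V_s,\ni)$ with $g_{ia}=h_{ia}=e_{ia}$, and renumber so as to preserve the order. The selected family has a type $(0,1,\alpha_2)$. If $\alpha_2=0$, it contains $\mathbb A_t$, which is excluded.

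So $\alpha_2=1$. Let $i<j$ be two of the $2t$ selected blocks. Then $m_{j1}\in e_{i1}$. After the round in which $e_{i1}$ was chosen, the set of each slot lies entirely inside or entirely outside $e_{i1}$. Both $m_{j1}$ and $x_j$ were taken from the same slot after that round. Hence
$$x_j\in e_{i1}.$$
On the other hand $x_i$ was a candidate when $e_{j1}$ was chosen, so
$$x_i\notin e_{j1}.$$
By (∗) the sets $e_{i1}$ and the elements $x_i$ yield a copy of $\mathbb O_t$. This contradiction proves the claim.

The search tree thus has at most $d^k\cdot2^{k\cdot(k+1)kR}\cdot|V|^{Rd}$ leaves. Each round takes polynomial time, and $d^k\le k!\,\mathrm e^d$. The time bound follows. ∎

For $d=1$ this shows that transversals, and in particular dominating sets, are fixed-parameter tractable whenever $\mathbb O_t$ and $\mathbb A_t$ are excluded from the incidence relation. The semi-ladder-free case [8,12] excludes $\mathbb O_t$ and $\mathbb N_t^c$, and the latter is a single block of $\mathbb A_t$.

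From now on we assume that the scales are **clarified**, that is, have no equal rows and no equal columns. To achieve this, restrict each scale to the values that occur in the data, and keep one of each set of equal rows or columns. The result is still in $\mathcal S$ and can be read off the input. The minimum size of a solution does not change.

*Proof of Theorem 1.* Only the upper bounds remain.

For (a), choose $t\ge2$ such that $\mathcal S$ omits $\mathbb O_t$, $\mathbb W_t$ and $\mathbb W_t^c$. Suppose that $|g'\setminus h'|\ge r(t)$ for two values of a scale. By Proposition 2 the columns in $g'\setminus h'$ contain $\mathbb N_t$ or $\mathbb N_t^c$. Adding the row $g$ in the first case gives $\mathbb W_t$, and adding $h$ in the second gives $\mathbb W_t^c$. Both are excluded. Summing over the scales, we get
$$|g'\setminus u'|\le r(t)\,d\qquad\text{for all }g,u\in G.\tag{3}$$
It now suffices to branch, to depth $k$, over the elements of a difference that has not yet been met.

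For (b), let $\mathcal E=\{g'\setminus u'\mid g\in G_+,\ u\in G_-\}$. Every row of $(\mathcal E,M_s,\ni)$ is a row of $\Delta(\mathbb S_s)$. By Proposition 4 these contexts omit $\mathbb O_T$ and $\mathbb A_T$ for a constant $T$. Apply Theorem 3. ∎

## 6 Strong Feature Sets

Let $\sigma\ge2$ be fixed. By Theorem 1, a wildcard does not destroy tractability for ordinary feature sets when $d$ is fixed. With a support requirement it does.

**Proposition 8.** *If $\mathcal S$ contains $\mathbb W$, finding a feature set with support $\sigma$ of size at most $k$ is W[1]-hard for $d=3$.*

*Proof.* Take three wildcard scales, each extended by a value $0$ without attributes. The first two have the attributes $[q]\times[n]$ and the third has $[q]\times[q]$. Let $\alpha,\beta,\gamma$ range over the attributes of the first, second and third scale.

The positive examples are one copy of each $g_\gamma=(*,*,\gamma)$ and $\sigma$ copies of each $h_{\alpha\beta}=(\alpha,\beta,*)$. Call a triple $(\alpha,\beta,\gamma)$ with $\gamma=(i,j)$ *good* if $\alpha\in P_i$, $\beta\in P_j$ and $(\alpha,\beta)$ is allowed. The negative examples are $(*,*,0)$, all $(0,*,\gamma)$, all $(*,0,\gamma)$, and all triples $(\alpha,\beta,\gamma)$ that are not good. Put $k=q^2+2q$.

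Only $\gamma$ separates $g_\gamma$ from $(*,*,0)$. So a solution $F$ contains all $q^2$ attributes of the third scale. These already cover the examples $h_{\alpha\beta}$.

Now let $H$ be a set as in Proposition 1 for $g_\gamma$. It cannot contain another $g_\delta$, since then $H'$ would lie in the intent of $(*,*,0)$. So it contains some $h_{\alpha\beta}$, and $H'\subseteq\{\alpha,\beta,\gamma\}$. The negative examples now force that $\alpha,\beta\in F$ and that $(\alpha,\beta,\gamma)$ is good. Conversely, if these conditions hold, then $g_\gamma$ together with $\sigma-1$ copies of $h_{\alpha\beta}$ is a suitable $H$.

Thus $F$ meets every $P_i$ in each of the first two scales. If $|F|\le k$, it does so exactly once, and it is a solution iff (1) holds. ∎

Together with Section 4, this proves all lower bounds in Theorem 2. For the algorithm we show that the remaining scales are close to scales of bounded size. The *distance* of two values is the size of the symmetric difference of their intents.

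**Proposition 9.** *For every $t\ge2$ there is a constant $c$ with the following property. If a clarified scale contains none of $\mathbb O_t,\mathbb W_t,\mathbb A_t,\mathbb B_t^c$, then one can find in polynomial time at most $c$ of its values, called **prototypes**, such that every value is within distance $c$ of a prototype.*

*Proof.* Let $R=R(t)$, $r=r(R)$ and $c=2^rr$. Choose greedily a maximal set of values with pairwise distances greater than $c$. It suffices to show that it has fewer than $r$ members.

Otherwise take $r$ of them, and divide the attributes into at most $2^r$ classes according to their incidence with these values. Call a class *large* if it has at least $r$ attributes. The other classes have at most $c$ attributes altogether, so the large classes distinguish any two of the $r$ values. By Proposition 2 there are values $g_1,\dots,g_R$ and large classes $Z_1,\dots,Z_R$ whose incidence is $\mathbb N_R$ or $\mathbb N_R^c$.

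Each $Z_i$ lies in the intent of some $g_j$. Its columns therefore do not contain $\mathbb N_R$, which together with $g_j$ would give $\mathbb W_R$. By Proposition 2 they contain $\mathbb N_R^c$, say with values $h_{ia}$ and attributes $m_{ia}\in Z_i$.

Put $g_{ia}=g_i$ and apply Proposition 3. The family $(h_{ia})$ has type $(0,1,1)$, since type $(0,1,0)$ would give $\mathbb A_t$. The family $(g_{ia})$ has type $(0,0,1)$ or $(1,1,0)$. In the first case we obtain $\mathbb B_t^c$. In the second, the values $g_1,\dots,g_t,h_{t+1,1}$ and the attributes $m_{11},\dots,m_{t1}$ form $\mathbb W_t$. Both are contradictions. ∎

*Proof of Theorem 2.* Let $F^*$ be a solution of size at most $k$. We describe how to enlarge a set $F\subseteq F^*$ that is not yet a solution.

Choose $g\in G_+$ not covered by $F$. For each $P\subseteq F$ that lies in the intent of some negative example, choose one such example $u_P$. There are at most $2^k$ of these.

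Let $H\ni g$ be a set as in Proposition 1 for $F^*$. Since $F$ does not cover $g$, the example $u=u_P$ is defined for $P=F\cap H'$. It satisfies
$$F\cap(H'\setminus u')=\emptyset,\qquad F^*\cap(H'\setminus u')\ne\emptyset.\tag{4}$$
In particular, some attribute of $F^*\setminus F$ lies in one of the sets $g'\setminus u_P'$. In case (a) these sets are bounded by (3). Starting from $F=\emptyset$ and branching over their elements, to depth $k$, proves (a).

In case (b), choose $t\ge2$ such that $\mathcal S$ omits $\mathbb O_t,\mathbb W_t,\mathbb A_t,\mathbb B_t^c$, and apply Proposition 9 to every scale. For $h\in G$, replace each of its $d$ values by a nearest prototype, and let $\hat h\subseteq M$ be the union of the intents of these prototypes. Let $X_h$ be the symmetric difference of $h'$ and $\hat h$. It has at most $c$ attributes in each scale. Divide each $M_s$ into at most $2^c$ *regions* according to incidence with the prototypes. Every $\hat h$ is a union of regions.

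Call an attribute *special* if it lies in the intent of some prototype and also in $h'\setminus\hat h$ for some $h\in G$. We show that a region $Z$ has fewer than $2ct$ special attributes. If it has any, it lies in the intent of a prototype $p$. For each special $m\in Z$ choose $h_m$ with $m\in h_m'\setminus\hat h_m$. Then $\hat h_m\cap Z=\emptyset$, so $|h_m'\cap Z|\le c$.

Join two special attributes $m,m^*$ of $Z$ if $m^*\in h_m'$ or $m\in h_{m^*}'$. This graph has average degree at most $2c-2$. With $2ct$ vertices or more it would have an independent set of size $t$. Those attributes, together with $p$ and the values of the corresponding $h_m$, would form $\mathbb W_t$.

Now let $F_0\subseteq F^*$ consist of all special attributes of $F^*$ and, for each region $Z$, of
$$\min\{|F^*\cap Z|,\ (\sigma+1)c+1\}$$
attributes of $F^*\cap Z$. Then $|F_0|=O(d)$, so the algorithm can try all $\ell^{O(d)}$ possibilities for $F_0$ as a starting set.

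Suppose that $F_0\subseteq F\subseteq F^*$, and let $g,H,u$ be as in (4). We claim that every $m\in F^*\cap(H'\setminus u')$ belongs to $X_g\cup X_u$.

If not, then $m\in\hat g$ and $m\notin\hat u$. By (4) we have $m\notin F_0$, so $m$ is not special. Since $m$ lies in the intent of a prototype and in $H'$, it follows that $m\in\hat h$ for all $h\in H$. The region $Z$ of $m$ is therefore contained in all these $\hat h$ and is disjoint from $\hat u$.

Because $m\in F^*\setminus F_0$, the set $F_0$ has at least $(\sigma+1)c+1$ attributes in $Z$. One of them lies neither in $X_u$ nor in any $X_h$ with $h\in H$. That attribute belongs to $F\cap(H'\setminus u')$, contradicting (4).

So it suffices to branch over the attributes outside $F$ in $X_g\cup\bigcup_PX_{u_P}$. There are at most $(2^k+1)cd$ of them, and the depth is at most $k$. Using $d^k\le k!\,\mathrm e^d$ again, we obtain the bound $2^{O(k^2)}\ell^{O(d)}$. ∎

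## 7 Conclusion

We have classified the parameterized complexity of feature selection, with any fixed support, for all hereditary classes of scales and every fixed $d\ge3$, and also for the parameter $k+d$. Tractability is decided by the individual scales, in line with the suggestion of [9]. It is not enough, however, that the problem is easy on each scale: it is polynomial for one or two ordinal scales and W[1]-hard for three.

Polynomial time would have been too strict a standard. If a class contains none of $\mathbb N,\mathbb N^c,\mathbb O$, its clarified scales have bounded size by Proposition 2. For every other hereditary class the problem is NP-hard with three scales. For $\mathbb O$ this follows from the reduction in Proposition 7. For $\mathbb N$ and $\mathbb N^c$ it follows from vertex cover in 3-partite 3-uniform hypergraphs [11].

For $d=2$ and $\sigma=1$, Theorem 1 and Proposition 6 settle all classes that do not contain $\mathbb O$. A complete classification for one or two scales remains open.
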